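# Independent mechanism analysis, a falsifiable hypothesis?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mild conditions every density is a nonlinear mixture of independent sources, so source independence alone says nothing about the data. Independent mechanism analysis (IMA) adds the postulate that the Jacobian of the mixing has orthogonal columns. We ask whether this postulate, exact or approximate, restricts the observed distribution. It does, in every dimension $n\ge2$. The eikonal depth, which depends on the density alone, obeys a sharp inequality whose extremal cases are the conformal mixtures of Laplace sources. As a result, finite Gaussian mixtures can force every ICA solution to be arbitrarily far from orthogonal somewhere. The same method shows, with no bound on derivatives, that approximately orthogonal mixings satisfy a Hölder estimate, that they cannot approximate non-orthogonal solutions, and that the extremal models are stably identifiable.

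## 1 Introduction

Nonlinear independent component analysis (ICA) has two classical features: solutions always exist, and they are far from unique [11]. Both can be seen from the Darmois construction. Gresele et al. [10] addressed the second by requiring the sources to influence the observations in orthogonal directions. They called this *independent mechanism analysis* (IMA), and later theory has concentrated on whether it restores uniqueness [3, 9, 16].

We study the first feature. *Is there a Darmois construction for IMA?* That is, does every density have an ICA solution with orthogonal, or at least roughly orthogonal, Jacobian columns? If so, the postulate would be a way of choosing coordinates that no distribution could contradict. The question also concerns the expressivity of models that favour orthogonality, such as principal component flows [6] and variational autoencoders [15].

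**Motivating example.** Suppose $n$ microphones record isotropic Gaussian noise whose overall amplitude is drawn from $N$ levels, each half the previous one. The density is analytic and positive. We will see that every ICA solution has local IMA contrast at least $(n-1)\log N-O_n(1)$ somewhere, and that this rate is attained.

**Our approach.** Fitting a density prescribes the Jacobian determinant. Orthogonality then prescribes the product of the column norms, although each norm remains arbitrary. We follow curves that bisect the columns. Along them, the product of the source displacements is bounded below in terms of a length that can be computed from the density.

**Contributions.**

- We prove a sharp inequality for IMA densities, extend it to approximate models, and determine its equality case. For two sources we also obtain a constraint at every scale (§4.3).
- We prove an a priori Hölder estimate and deduce that orthogonality survives convergence in probability of the recovered sources. We also show that the extremal models are stably identifiable among all $C^1$ models (§4.4).
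- We bound the unavoidable contrast of Gaussian scale mixtures (§5).

## 2 Background and preliminaries

### 2.1 Nonlinear ICA and IMA

Let $n\ge2$. The observation $x$ has a continuous positive density $p$ on a connected open set $M\subseteq\mathbb R^n$. More generally, $M$ may be a connected $n$-dimensional submanifold of $\mathbb R^m$ without boundary, as in [9]. For an $m\times n$ matrix $J$ we write $|J|=\sqrt{\det J^\top J}$.

Element-wise CDF transforms let us take the estimated sources to be uniform.

**Definition 2.1 (Models and solutions).** A *model* is a $C^1$ diffeomorphism $g$ from $M$ onto an open set $U\subseteq(0,1)^n$. Its mixing is $f=g^{-1}$, its density is $q(x)=1/|J_f(g(x))|$, and its *misfit* is
$$\varepsilon(g)=\sup_M\log(p/q)\ge0 .$$
A *solution* is a model with $q=p$. In that case $g(x)$ is uniform on the cube.

The local IMA contrast [10] of a full-rank matrix with columns $J_i$ is
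$$c(J)=\sum_i\log\|J_i\|-\log|J| .$$
It is nonnegative and vanishes exactly when the columns are orthogonal. Put $\bar c(g)=\sup_U c(J_f)$. An *IMA solution* is a solution with $\bar c(g)=0$. By continuity, this is equivalent to the vanishing of the expected contrast $C_{\rm IMA}$ of [10].

We write $p_0(z)=2^{-n}e^{-\|z\|_1}$ for the density of independent Laplace sources and $F$ for their element-wise CDF. We call $x$ a *conformal Laplace mixture* if it is distributed as $f_0(z)$, where $z\sim p_0$ and $f_0:\mathbb R^n\to M$ is a conformal $C^1$ diffeomorphism.

### 2.2 Eikonal depth

Define the *length* of a path $\gamma$ in $M$ as $\int p(\gamma)^{1/n}\|\dot\gamma\|\,dt$. Let $d$ be the resulting distance, and $B(x,r)$ its closed balls. Under regularity conditions, $d$ is the limit of the rescaled hop distance in unweighted nearest-neighbour graphs [1].

**Definition 2.2 (Normalised eikonal depth [14]).** The *depth* $D(x)$ is the infimum of the lengths of paths that start at $x$ and eventually leave every compact subset of $M$.

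The depth is positive and, when finite, $1$-Lipschitz for $d$. Both $d$ and $D$ are preserved when the distribution is pushed forward by a conformal diffeomorphism. Molina-Fructuoso and Murray [14] introduced $D$ as a multivariate quantile. They showed that the standard Gaussian has maximal depth $1/2$, and that truncations of $\|x\|^{-n}$ have arbitrarily large depth.

## 3 Existing arguments are insufficient for refuting IMA

The results of [10, §4.3] show that particular solutions have positive contrast. They leave open whether another solution for the same density does better.

For $n\ge3$, orthogonal coordinate systems depend locally on functions of only two variables [7], which suggests that exact IMA densities are exceptional. This count says nothing about $n=2$ or about approximate orthogonality. In fact, no condition on the derivatives of $p$ at a point can obstruct the latter.

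**Proposition 3.1 (No infinitesimal obstruction).** Let $M\subseteq\mathbb R^n$ be open and $p$ be $C^1$. For every $\delta>0$, each point $a\in M$ has a neighbourhood with a $C^1$ chart $g$ satisfying $|J_g|=p$ and $c(J_g^{-1})\le\delta$.

*Proof.* Set $g_1(x)=\int_{a_1}^{x_1}p(t,x_2,\dots,x_n)\,dt$ and $g_i(x)=x_i$ for $i\ge2$. Then $|J_g|=p$, and $J_g(a)$ is diagonal. Conclude by continuity. ∎

## 4 Observable consequences of IMA

Proofs for this section and the next are in Appendix A.

### 4.1 Intuition

Let $f$ be the mixing of an IMA solution, with column norms $d_i$, so that $\prod_i d_i=1/p$. Move source $i$ at speed $p^{-1/n}/d_i$, in either direction. By orthogonality, the observation covers length $\sqrt n$ per unit time. The source speeds have product one, however unequal they are. If each source moves towards the nearer end of $(0,1)$, one of them must therefore arrive by time $1/2$. So no observation is deeper than $\sqrt n/2$.

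### 4.2 Definition and properties of the bisector contrast

The following quantity measures the loss in this argument when the columns are not orthogonal. For $\sigma\in\{\pm1\}^n$, let $\sigma w$ denote the element-wise product.

**Definition 4.1 (Bisector contrast and defect).** Set
$$\kappa(J)=\max_{\sigma\in\{\pm1\}^n}\ \inf_{w>0,\ \prod_i w_i=1}\ \log\frac{\|J(\sigma w)\|^n}{n^{n/2}\,|J|} .$$
For a model $g$, put $\bar\kappa(g)=\sup_U\kappa(J_f)$. Its *defect* is $\Delta(g)=\varepsilon(g)+\bar\kappa(g)$.

Like $c$, the contrast $\kappa$ is unchanged by permuting or rescaling columns and by conformal maps of the observations.

**Proposition 4.2 (Comparison with the IMA contrast).**
$$c\ \le\ \kappa\ \le\ c+n\min\{\sqrt c,\ \tfrac12\log n\}.$$
For $n=2$, $\cosh\kappa=e^{c}$.

Thus $\Delta(g)=0$ exactly for IMA solutions. The lower bound uses the real polarization inequality, recently proved by Martínez and Ortega-Moreno [13]; see also [2].

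**Lemma 4.3 (Bisector flows).** Let $g$ be a model and $\eta>\Delta(g)$. There are smooth vector fields $W^\sigma$ on $U$, one for each $\sigma\in\{\pm1\}^n$, such that
$$\sigma_iW^\sigma_i>0,\qquad \prod_i|W_i^\sigma|\ge e^{-\eta},\qquad (p\circ f)^{1/n}\,\|J_fW^\sigma\|\le\sqrt n. \tag{1}$$
Let $s(t)$ start at $g(x)$ and follow these fields, with finitely many changes of $\sigma$. Then:

1. Up to time $t$, the path $f(s(\cdot))$ has length at most $\sqrt n\,t$.
2. The trajectory exists as long as $\sqrt n\,t<D(x)$.
3. The total variations $v_i=\int_0^t|\dot s_i|$ satisfy $\prod_i v_i\ge e^{-\eta}t^n$.

### 4.3 Constraints on the observed distribution

Our first main result bounds the depth of an observation by the position of its sources.

**Theorem 4.4 (Depth inequality).** For every model $g$ and every $x\in M$,
$$D(x)^n\ \le\ n^{n/2}\,e^{\Delta(g)}\prod_{i=1}^n\min\{g_i(x),\,1-g_i(x)\}. \tag{2}$$

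Each factor in the product is at most $1/2$. For a solution, the factors are independent with mean $1/4$. This eliminates the unobserved sources.

**Corollary 4.5.** Every model satisfies $\Delta(g)\ge n\log(2\sup D/\sqrt n)$. If $p$ has an IMA solution, then
$$\sup D\le\frac{\sqrt n}{2},\qquad \mathbb E\,[D(x)^n]\le\Big(\frac{\sqrt n}{4}\Big)^n. \tag{3}$$

Neither constant can be improved.

**Theorem 4.6 (Equality case).** Conformal Laplace mixtures have IMA solutions and attain both bounds in (3). Conversely, if $p$ has an IMA solution and attains the second bound, then $x$ is a conformal Laplace mixture.

For two sources we can also constrain the distribution at every scale.

**Theorem 4.7 (Two sources).** Let $n=2$ and let $g$ be a solution. Let $\Gamma$ be a compact path on which $D>r$, and let $V$ be the area of the smallest axis-parallel rectangle containing $g(\Gamma)$. If $0<\tau\le\min\{V,\ e^{-\Delta(g)}r^2/2\}$, then
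$$\mathbb P\big(d(x,\Gamma)\le r\big)\ \ge\ \tau\Big(1+\frac12\log\frac V\tau\Big). \tag{4}$$
Moreover, $\mathbb P(B(a,r))\ge e^{-\Delta(g)}r^2/8$ for every $a\in M$ and $r<D(a)$.

Informally, a planar IMA distribution has no long thin necks in the metric $d$.

### 4.4 Constraints on the solutions

Bounded defect does not bound any individual derivative. It nevertheless gives a modulus of continuity.

**Theorem 4.8 (Hölder estimate).** Let $g$ be a model and $r<D(x)$. Then $g(B(x,r))$ contains the open cube centred at $g(x)$ with half-side $2^{1-n}e^{-\Delta(g)}(r/\sqrt n)^n$. In particular,
$$d(f(s),f(s'))\le2\sqrt n\,\big(e^{\Delta(g)}\|s-s'\|_\infty\big)^{1/n}$$
whenever the right-hand side is less than $D(f(s))$.

Orthogonality is a nonconvex condition on derivatives, and one might expect rapid oscillations to destroy it in a limit. Our second main result shows that they cannot.

**Theorem 4.9 (Closedness).** Let $g$ be a solution. Let $g_k$ be models with $\varepsilon(g_k)\to0$ and $g_k(x)\to g(x)$ in probability. Then
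$$\bar\kappa(g)\le\liminf_k\bar\kappa(g_k).$$
If $\bar\kappa(g_k)$ is bounded, the convergence is locally uniform.

By Proposition 4.2, $\bar c(g_k)\to0$ forces $g$ to be an IMA solution. For $n=2$, $\bar c$ itself is lower semicontinuous. Arguing by contradiction gives the following.

**Corollary 4.10.** Let $g$ be a solution with $C_{\rm IMA}>0$. There is $\theta>0$ such that every model $g'$ with $\varepsilon(g')\le\theta$ and $\mathbb E\|g'(x)-g(x)\|\le\theta$ has $\bar c(g')\ge\theta$.

Each Darmois or rotated-Gaussian solution excluded in [10] is thus excluded together with a neighbourhood, measured by the recovered sources alone.

Finally, the extremal case of (2) determines the sources.

**Theorem 4.11 (Stable identifiability).** Let $x=f_0(z)$ be a conformal Laplace mixture and let $R\ge1$. There is $C=C(n,R)$ such that every model $g$ admits a signed permutation matrix $P$ with
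$$\|g(f_0(z))-F(Pz)\|_\infty\le C\,\Delta(g)^{1/n^2}\qquad\text{for all }\|z\|_1\le R.$$
In particular, every IMA solution separates the sources on all of $M$.

The competing model need not be close to conformal, and nothing is assumed about its boundary behaviour. Its density may also be smooth, since smoothing $p_0$ changes $\log p_0$ by arbitrarily little.

## 5 Examples

We return to the motivating example, a smooth version of the deep densities of [14].

**Proposition 5.1 (Many scales).** On $\mathbb R^n$, let $p_N=\frac1N\sum_{k=1}^N\mathcal N(0,4^{-k}I)$. There is a constant $C_n$ such that:

1. Every model has $\varepsilon(g)+\bar c(g)\ge(n-1)\log N-C_n$.
2. Some smooth solution has $\bar c(g)\le(n-1)\log N+C_n$.

The proof of the first claim applies to any $p\ge\alpha p_N$, at the cost of a term $\log\alpha$. Densities with arbitrarily large unavoidable contrast are therefore dense in total variation.

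In the plane, two components suffice.

**Proposition 5.2 (Two scales).** On $\mathbb R^2$, let $p=\frac12\mathcal N(0,I)+\frac12\mathcal N(0,\lambda^2I)$. For small $\lambda$, every solution has $\bar c(g)\ge\log\log(1/\lambda)-8$.

Both examples are rotation invariant. Buchholz et al. [3, Prop. 1] show that polar coordinates give such densities an exact orthogonal representation. There is no conflict: polar coordinates are a diffeomorphism only after $M$ is cut open, and cutting reduces the depth.

## 6 Discussion

**Identifiability.** Buchholz et al. [3] prove identifiability among conformal mixings, and exclude analytic families of orthogonal deformations that are fixed near the boundary. Simon et al. [16] treat analytic orthogonal mixings under an extra condition on their frames. Manring and Huang [12] use the kinks of Laplace-like densities to identify analytic mixings. Robustness has been proved near local isometries [4] and studied empirically for IMA [17]. Theorem 4.11 concerns a special ground truth, but allows every $C^1$ competitor and tolerates errors in both fit and orthogonality.

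**Related geometry.** Theorem 4.9 is analogous to the Gromov–Eliashberg $C^0$ rigidity of symplectic maps. The $n$-th root of the product in (2) solves, near each corner of the cube, the Hamilton–Jacobi equation of nondominated sorting [5]. Global restrictions on special planar orthogonal nets appear in the work of Gevirtz [8].

**Limitations.** Our quantitative bounds concern the supremum of the local contrast. The trajectories may run through sets of small probability, so we obtain no quantitative bound on $C_{\rm IMA}$. The results concern populations, and testing (3) from samples would require regularity assumptions on $p$. We do not know whether Theorem 4.7 has an analogue for $n\ge3$, or whether the exponent $1/n^2$ is optimal.

**Conclusion.** There is no Darmois construction for IMA, even if any fixed bound on the local contrast is tolerated. Unlike source independence, the IMA postulate can be contradicted by the observed distribution.

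## References

[1] M. Alamgir, U. von Luxburg. Shortest path distance in random k-nearest neighbor graphs. ICML, 2012.

[2] G. Ambrus. An elementary solution of the polarization problem. arXiv:2609.31124, 2026.

[3] S. Buchholz, M. Besserve, B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. NeurIPS, 2022.

[4] S. Buchholz, B. Schölkopf. Robustness of nonlinear representation learning. ICML, 2024.

[5] J. Calder, S. Esedoḡlu, A. Hero. A Hamilton–Jacobi equation for the continuum limit of nondominated sorting. SIAM J. Math. Anal. 46, 2014.

[6] E. Cunningham, A. Cobb, S. Jha. Principal component flows. ICML, 2022.

[7] G. Darboux. *Leçons sur les systèmes orthogonaux et les coordonnées curvilignes.* 1910.

[8] J. Gevirtz. Hencky–Prandtl nets and constant principal strain mappings with isolated singularities. Ann. Acad. Sci. Fenn. Math. 25, 2000.

[9] S. Ghosh, L. Gresele, J. von Kügelgen, M. Besserve, B. Schölkopf. Independent mechanism analysis and the manifold hypothesis. arXiv:2312.13438, 2023.

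[10] L. Gresele, J. von Kügelgen, V. Stimper, B. Schölkopf, M. Besserve. Independent mechanism analysis, a new concept? NeurIPS, 2021.

[11] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. Neural Networks 12, 1999.

[12] I. Manring, K. Huang. Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.

[13] Á. D. Martínez, O. Ortega-Moreno. Polarization problems and Coxeter systems. arXiv:2605.28744, 2026.

[14] M. Molina-Fructuoso, R. Murray. Eikonal depth: an optimal control approach to statistical depths. arXiv:2201.05274, 2022.

[15] P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. NeurIPS, 2022.

[16] M. C. Simon, P. Frossard, C. De Vleeschouwer. Unsupervised disentanglement without compromises: how functional orthogonality enforces identifiability. arXiv:2606.21385, 2026.

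[17] J. Sliwa, S. Ghosh, V. Stimper, L. Gresele, B. Schölkopf. Probing the robustness of independent mechanism analysis for representation learning. arXiv:2207.06137, 2022.

## Appendix A: Proofs

Bounds involving $\Delta(g)$ are trivial when it is infinite, so we take it to be finite when proving them.

### A.1 Proof of Proposition 4.2

*Lower bound.* The polarization inequality [13, 2] states that for any unit vectors $v_1,\dots,v_n\in\mathbb R^m$ there is a unit vector $u$ with $\prod_i|u\cdot v_i|\ge n^{-n/2}$. Apply it to $v_i=J_i/\|J_i\|$ and put $\sigma_i=\operatorname{sign}(u\cdot J_i)$. If $w>0$ and $\prod w_i=1$, the AM–GM inequality gives
$$\|J(\sigma w)\|\ge\sum_iw_i|u\cdot J_i|\ge n\prod_i|u\cdot J_i|^{1/n}\ge\sqrt n\prod_i\|J_i\|^{1/n}.$$
Hence $\kappa\ge c$.

*Upper bound.* Let $G$ be the Gram matrix of the $v_i$, with eigenvalues $\lambda_j$. They sum to $n$, so the largest, $\lambda$, lies in $[1,n]$. Choosing $w_i$ proportional to $1/\|J_i\|$ and using $\sigma^\top G\sigma\le n\lambda$ gives $\kappa\le c+\frac n2\log\lambda$. Moreover,
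$$2c=-\log\det G=\sum_j(\lambda_j-1-\log\lambda_j)\ge\lambda-1-\log\lambda\ge\tfrac12(\log\lambda)^2 .$$
Thus $\log\lambda\le\min\{2\sqrt c,\log n\}$.

*The case $n=2$.* For unit columns at angle $\alpha$, the infimum is attained at $w=(1,1)$. So $e^\kappa=(1+|\cos\alpha|)/\sin\alpha$, and $\cosh\kappa=1/\sin\alpha=e^c$. ∎

### A.2 Proof of Lemma 4.3

Fix $\sigma$ and $s\in U$. We have $\kappa(J_f(s))<\eta-\varepsilon(g)$ and $p(f(s))|J_f(s)|\le e^{\varepsilon(g)}$. Hence some $w>0$ with $\prod w_i=1$ satisfies
$$p(f(s))\,\|J_f(s)(\sigma w)\|^n<n^{n/2}e^{\eta}.$$
By continuity, the constant field $e^{-\eta/n}\sigma w$ satisfies (1) near $s$. At each point the vectors satisfying (1) form a convex set, because the geometric mean is concave. A smooth partition of unity therefore produces $W^\sigma$.

Claim 1 is the last condition in (1). If a maximal trajectory ends at a finite time $b$, it eventually leaves every compact subset of $U$. Its image then eventually leaves every compact subset of $M$, so
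$$D(x)\le\sqrt n\,b. \tag{5}$$
This proves claim 2. Claim 3 is Hölder's inequality:
$$\prod_i\int_0^t|\dot s_i|\ \ge\ \Big(\int_0^t\prod_i|\dot s_i|^{1/n}\Big)^n\ \ge\ e^{-\eta}t^n.\qquad∎$$

### A.3 Proof of Theorem 4.4

Let $\eta>\Delta(g)$ and $m_i=\min\{g_i(x),1-g_i(x)\}$. Choose $\sigma_i$ to point from $g_i(x)$ to a nearest endpoint of $(0,1)$, and follow $W^\sigma$ from $g(x)$. Coordinate $i$ is monotone, so its variation stays below $m_i$. By Lemma 4.3, the maximal time $b$ satisfies $e^{-\eta}b^n\le\prod m_i$. Apply (5) and let $\eta\downarrow\Delta(g)$. ∎

### A.4 Proof of Theorem 4.8

Let $\eta>\Delta(g)$ and $T=r/\sqrt n$. Given $(t_1,\dots,t_n)\in[0,T]^n$, follow the bisector fields from $g(x)$, with $\sigma_i=+1$ before time $t_i$ and $\sigma_i=-1$ afterwards. By Lemma 4.3 the trajectory exists on $[0,T]$ and stays in $g(B(x,r))$.

Let $E(t_1,\dots,t_n)=s(T)-g(x)$. For each ordering of the $t_i$, this map is a composition of flows, and the expressions agree where switching times coincide. So $E$ is continuous.

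Each coordinate has at most two monotone pieces inside $(0,1)$, so $v_j\le2$ for all $j$. Since $\prod v_j\ge e^{-\eta}T^n$, every coordinate satisfies
$$v_i\ge\delta:=2^{1-n}e^{-\eta}T^n .$$
On the face $t_i=T$, coordinate $i$ increases throughout, so $E_i=v_i\ge\delta$. On the face $t_i=0$, likewise, $E_i\le-\delta$. By the Poincaré–Miranda theorem, $E$ takes every value in $[-\delta,\delta]^n$.

Let $\eta\downarrow\Delta(g)$ to obtain the first claim. For the second, take $x=f(s)$ and let $r$ be its right-hand side. ∎

### A.5 Proof of Theorem 4.6

*Laplace mixtures are extremal.* By conformal invariance we may take $p=p_0$. Then $F$ is an IMA solution, and (2) gives
$$D(z)\le\rho(z):=\tfrac{\sqrt n}{2}e^{-\|z\|_1/n}.$$
The $\ell^1$ norm is $\sqrt n$-Lipschitz, so $|\frac{d}{dt}\rho(\gamma)|\le p_0(\gamma)^{1/n}\|\dot\gamma\|$ almost everywhere along any path. As $\rho$ vanishes at infinity, $D\ge\rho$. Hence
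$$D=\rho. \tag{6}$$
Since $\mathbb E\,e^{-\|z\|_1}=2^{-n}$, both bounds in (3) are attained.

*Converse.* Let $g$ be an IMA solution, and suppose the second bound is attained. Then (2) is an equality almost everywhere, and by continuity everywhere.

If $s_k\in U$ converges to $s\in(0,1)^n$, the depths $D(f(s_k))$ are therefore bounded away from zero. By Theorem 4.8, $U$ contains cubes of a fixed size centred at the $s_k$, so $s\in U$. Thus $U=(0,1)^n$.

Consequently $y=F^{-1}\circ g$ is a $C^1$ diffeomorphism from $M$ onto $\mathbb R^n$. The gradients $\nabla y_i$ are orthogonal, and
$$p=p_0(y)\prod_i\|\nabla y_i\|,\qquad D=\rho(y).$$
Where no $y_i$ vanishes, $D$ is differentiable, and the Lipschitz bound $\|\nabla D\|^2\le p^{2/n}$ reads
$$\frac1n\sum_i\|\nabla y_i\|^2\le\prod_i\|\nabla y_i\|^{2/n}.$$
By the equality case of AM–GM, all $\|\nabla y_i\|$ agree there, and by continuity everywhere. So $y$ is conformal, and $y(x)$ has density $p_0$. ∎

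### A.6 Proof of Theorem 4.7

By continuity in $\tau$, we may assume $\tau<e^{-\eta}r^2/2$ for some $\eta>\Delta(g)$. Put $T=r/\sqrt2$. Let $S$ be the compact set swept from $g(\Gamma)$ by the four flows $W^\sigma$ during $[0,T]$. Then $f(S)$ lies within distance $r$ of $\Gamma$. Since $g$ is a solution, it suffices to bound the area of $S$ from below.

*Step 1: if a subarc of $g(\Gamma)$ has bounding rectangle $Q$ of area $\tau$, then $Q\subseteq S$.*

Let $s$ be an interior point of $Q$ that is not on the subarc. The subarc meets both axis-parallel lines through $s$. A minimal piece joining these two lines lies in one closed quadrant at $s$. After reflections, write this piece as $\gamma:[0,1]\to Q$, with $\gamma\le s$ coordinate-wise, $\gamma_1(0)=s_1$ and $\gamma_2(1)=s_2$.

Let $s+u(\theta,t)$ be the trajectory of $W^{(+,+)}$ from $\gamma(\theta)$. The function $\max\{u_1,u_2\}$ is strictly increasing in $t$ and nonpositive at $t=0$. It is positive at $t=T$, because the two displacements have product at least $e^{-\eta}T^2>\tau$. It thus has a unique zero $t(\theta)$, which is continuous in $\theta$, with $t(0)=t(1)=0$.

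Along this curve of zeros, $u_1-u_2$ is nonnegative at $\theta=0$ and nonpositive at $\theta=1$. So $u_1=u_2=0$ somewhere, and $s\in S$. As $S$ is closed and contains $g(\Gamma)$, we get $Q\subseteq S$.

*Step 2: the area of the union.*

Parametrise $g(\Gamma)$ by $[0,1]$. For $\theta,t\in[0,1]$, consider the subarc over $[(1-t)\theta,\ (1-t)\theta+t]$, which contains the point with parameter $\theta$. Its bounding area is continuous in $(\theta,t)$ and nondecreasing in $t$, from $0$ to $V$.

The set of pairs $(\theta,t)$ where this area equals $\tau$ is compact, and its fibre over each $\theta$ is a nonempty interval. It is therefore connected. The corresponding rectangles cover $g(\Gamma)$, and their widths fill an interval $[w_0,w_1]$.

Let $A_1,A_2$ be the width and height of $g(\Gamma)$. By Step 1, for each $w\in[w_0,w_1]$ the vertical sections of $S$ have length at least $\tau/w$ over an interval of length $w$. They also have length at least $\tau/w_1$ over an interval of length $A_1$. Integrating the decreasing rearrangement of the section lengths gives
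$$\operatorname{area}(S)\ge\tau+\tau\log\frac{w_1}{w_0}+\tau\Big(\frac{A_1}{w_1}-1\Big)\ge\tau\Big(1+\log\frac{A_1}{w_0}\Big).$$
Exchanging the axes gives $\operatorname{area}(S)\ge\tau(1+\log(A_2w_1/\tau))$. Averaging the two bounds proves (4).

*Step 3: balls.* Let $\Gamma$ be the image under $f$ of a bisector trajectory from $g(a)$ of duration $r/(2\sqrt2)$. It lies in $B(a,r/2)$, so $D>r/2$ on it. Also $V\ge e^{-\eta}r^2/8$. Apply (4) with radius $r/2$ and $\tau=e^{-\eta}r^2/8$, and let $\eta\downarrow\Delta(g)$. ∎

### A.7 Proof of Theorem 4.9

It suffices to show that, if $\Delta(g_k)<\eta$ for all $k$, then the convergence is locally uniform and $\bar\kappa(g)\le\eta$. The theorem follows by passing to subsequences.

*Step 1: uniform convergence.* Fix a compact $K\subset M$ and $\theta>0$. Choose $0<r<\min_K D$ such that $\|g(x')-g(x)\|_\infty\le\theta$ whenever $x\in K$ and $x'\in B(x,r)$. By Theorem 4.8 there is $\delta\in(0,\theta]$, independent of $k$ and $x\in K$, such that
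$$A=g_k^{-1}\big(g_k(x)+[-\delta,\delta]^n\big)$$
lies in $B(x,r)$ and has mass $(2\delta)^n$ under the density $q_k$ of $g_k$. Applying $p\le e^{\varepsilon(g_k)}q_k$ on $M\setminus A$ gives, for large $k$,
$$\mathbb P(A)\ge1-e^{\varepsilon(g_k)}\big(1-(2\delta)^n\big)\ge\delta^n .$$
Also $\mathbb P(\|g_k-g\|_\infty>\theta)<\delta^n$ for large $k$. So some $x'\in A$ has $\|g_k(x')-g(x')\|_\infty\le\theta$. The triangle inequality gives $\|g_k(x)-g(x)\|_\infty\le3\theta$, uniformly on $K$.

*Step 2: the contrast.* Fix $x$ and $\sigma$. Take $t>0$ so small that $\sqrt n\,t<D(x)$ and $B(x,\sqrt n\,t)$ is compact. Lemma 4.3 gives points $x_k$ in this ball with
$$g_k(x_k)-g_k(x)=t\,\sigma w^{(k)},\qquad w^{(k)}>0,\qquad\prod_iw^{(k)}_i\ge e^{-\eta}.$$
Let $x_t$ be a limit point of the $x_k$. By Step 1, $g(x_t)-g(x)=t\,\sigma w(t)$, where $w(t)>0$ and $\prod w_i(t)\ge e^{-\eta}$.

As $t\to0$, we have $p(x)^{1/n}\|x_t-x\|\le(1+o(1))\sqrt n\,t$. Hence $w(t)$ is bounded, and any limit point $w$ satisfies
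$$\prod_i w_i\ge e^{-\eta},\qquad p(x)^{1/n}\,\|J_f(g(x))(\sigma w)\|\le\sqrt n .$$
Rescale $w$ to have product one and use $|J_f(g(x))|=1/p(x)$. Since $\sigma$ was arbitrary, $\kappa(J_f(g(x)))\le\eta$. ∎

### A.8 Proof of Theorem 4.11

By conformal invariance, take $f_0$ to be the identity and $p=p_0$. Constants below depend only on $n$ and $R$. The claim is trivial when $\Delta(g)$ exceeds a positive constant, so let $\eta>\Delta(g)$ be sufficiently small. Put
$$\varphi=F^{-1}\circ g,\qquad b(z)=\|z\|_1-\|\varphi(z)\|_1,\qquad T=4R+4,\qquad R'=R+nT.$$
Write $K_a=\{z:\|z\|_1\le a\}$, and let $\mu$ be the Laplace law.

*Step 1: $\varphi$ nearly preserves the $\ell^1$ norm.* By (2) and (6), $b\ge-\eta$ everywhere. Hence $\varphi(K_a)\subseteq K_{a+\eta}$. Moreover,
$$\mu(\varphi(K_a))=\int_{K_a}q\ge e^{-\eta}\mu(K_a).$$
The variable $\|z\|_1$ has a Gamma density bounded by one, so $\mu(K_{a+\eta})\le\mu(K_a)+\eta$. Therefore
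$$\mu\big(K_{a+\eta}\setminus\varphi(K_a)\big)\le2\eta\qquad(a\ge0). \tag{7}$$

Suppose $z\in K_{R'}$ and $b=b(z)>0$, and note that $b\le R'$. Set $a=\|z\|_1-b/2$. The set $O=\{z':\|z'-z\|_1<b/2\}$ is disjoint from $K_a$. Since $p_0$ is bounded below on $K_{2R'}$, there is $c_1>0$ with $c_1b<D(z)$ and $B(z,c_1b)\subseteq O$.

By Theorem 4.8, and because $F$ is Lipschitz, $\varphi(O)$ contains a cube centred at $\varphi(z)$ with half-side $c_2b^n$. As $\|\varphi(z)\|_1=a-b/2$, we can decrease $c_2$ so that this cube lies in $K_a$. It misses $\varphi(K_a)$ by injectivity, and its $\mu$-measure is at least $c_3b^{n^2}$. So (7) gives $b\le C\eta^{1/n^2}$. Altogether,
$$|b|+\eta\le\theta:=C'\eta^{1/n^2}\quad\text{on }K_{R'}. \tag{8}$$

*Step 2: a linear bound on each signed sum.* Multiply $W^\sigma$ by the positive, locally Lipschitz function $(p_0\circ f)^{1/n}$. For a trajectory $s(t)$ of this field, put $z(t)=f(s(t))$ and $y(t)=\varphi(z(t))$. Then (1) becomes
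$$\|\dot z\|\le\sqrt n,\qquad\sigma_i\dot y_i>0,\qquad\prod_i|\dot y_i|\ge e^{-\eta}\frac{p_0(z)}{p_0(y)}=e^{-\eta-b(z)} .$$
The trajectories exist for all time. Those with $z(0)\in K_R$ stay in $K_{R'}$ up to time $T$. There, AM–GM and (8) give $\sigma\cdot\dot y\ge ne^{-\theta/n}\ge n-\theta$. With $\theta'=\theta T+\eta<1$, we obtain
$$\|z(T)\|_1\ge\sigma\cdot y(T)-\eta\ge\sigma\cdot\varphi(z(0))+nT-\theta'. \tag{9}$$
In particular, $\|z(T)\|_1>nT-R-2$. If a coordinate of $z(T)$ vanished, we would instead have
$$\|z(T)\|_1\le R+\sqrt{n(n-1)}\,T\le R+nT-T/2=nT-R-2.$$
So $z(T)$ lies in an open orthant. It depends continuously on $z(0)$ and $K_R$ is connected, so its sign vector $\nu(\sigma)$ does not depend on $z(0)$.

Now $\|z(T)\|_1=\nu(\sigma)\cdot z(T)\le\nu(\sigma)\cdot z(0)+nT$. Combining this with (9),
$$\sigma\cdot\varphi(z)\le\nu(\sigma)\cdot z+\theta'\qquad(z\in K_R). \tag{10}$$

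*Step 3: the linear map.* Add (10) for $\sigma$ and $-\sigma$, and evaluate at $z=\pm e_i$. Every entry of $\nu(\sigma)+\nu(-\sigma)$ then has modulus at most $2\theta'<2$, and so vanishes. Thus $|\sigma\cdot\varphi(z)-\nu(\sigma)\cdot z|\le\theta'$ on $K_R$.

Since $2^{-n}\sum_\sigma\sigma\sigma^\top=I$, the matrix $P=2^{-n}\sum_\sigma\sigma\,\nu(\sigma)^\top$ satisfies
$$\|\varphi(z)-Pz\|_\infty\le\theta'\qquad(z\in K_R).$$
By (8), $\big|\|Pz\|_1-\|z\|_1\big|\le n\theta'+\theta$ on $K_1$. But $P$ belongs to a finite set that depends only on $n$. For small $\eta$ it must therefore be an exact linear isometry of $\ell^1$, that is, a signed permutation.

Apply $F$, and let $\eta\downarrow\Delta(g)$ along a sequence on which $P$ is constant. If $\Delta(g)=0$, then $P$ is determined on $K_1$, so $\varphi(z)=Pz$ on all of $\mathbb R^n$. ∎

### A.9 Proof of Proposition 5.1

*Lower bound.* On the shell $2^{-k-1}\le\|x\|\le2^{-k}$, the $k$-th component gives
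$$p_N\ge N^{-1}(2\pi)^{-n/2}\,2^{kn}e^{-1/2}.$$
A path from the origin to infinity crosses all $N$ shells, so
$$D(0)\ge\tfrac12(2\pi)^{-1/2}e^{-1/(2n)}N^{1-1/n}.$$
Apply Corollary 4.5 and the bound $\kappa\le c+\frac n2\log n$.

*Upper bound.* Let $h$ be the increasing radial map that sends $z\sim\mathcal N(0,I)$ to $p_N$. For both laws, the mass $m(r)$ of the centred Euclidean ball of radius $r$ is $r^n$ times a smooth positive function of $r^2$. Hence $z\mapsto m(\|z\|)^{1/n}z/\|z\|$ is a smooth diffeomorphism onto the unit ball for each law. So $h$ is a smooth diffeomorphism, and applying the Gaussian CDF to each coordinate of $h^{-1}$ gives a solution with the same contrast as $h$.

Let $H$ be the CDF of $\log\|z\|$. Its density $H'(t)\propto\exp(nt-e^{2t}/2)$ is log-concave, with mode $t_*=\frac12\log n$. Hence $\psi=H'\circ H^{-1}$ is concave.

Put $t=\log\|h(z)\|$ and $u_k=H(t+k\log2)$, and let $\bar u$ be the mean of the $u_k$. The definition of $h$ reads $H(\log\|z\|)=\bar u$. The ratio of radial to tangential stretch is therefore
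$$a=\frac{d\log\|h(z)\|}{d\log\|z\|}=\frac{\psi(\bar u)}{\frac1N\sum_k\psi(u_k)} .$$
Concavity gives $a\ge1$.

If all the points $t+k\log2$ lie on one side of $t_*$, monotonicity gives $\psi(\bar u)\le\max_k\psi(u_k)$. Otherwise one of them is within $\log2$ of $t_*$, and $\psi(\bar u)\le H'(t_*)\le C_n'\max_k\psi(u_k)$ for some $C_n'\ge1$. In both cases $a\le C_n'N$.

The singular values of $J_h$ are proportional to $(a,1,\dots,1)$. Hence $c(J_h)\le\log(a^n/a)\le(n-1)\log(C_n'N)$. ∎

### A.10 Proof of Proposition 5.2

Let $\Gamma$ be the circle $\|x\|=\sqrt\lambda$. For small $\lambda$, it encloses probability at least $1/4$. The coordinates of $g$ have no interior extrema, so the image of the enclosed disc lies in the bounding rectangle of $g(\Gamma)$. Thus $V\ge1/4$.

For small $\lambda$ we also have $1/16\le p\le1/12$ on the annulus $\sqrt\lambda/2\le\|x\|\le2\sqrt\lambda$. This annulus has probability at most $2\lambda$, and leaving it from $\Gamma$ takes length at least $\sqrt\lambda/8$.

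Apply (4) with $r=\sqrt\lambda/10$ and $\tau=e^{-\bar\kappa(g)}\lambda/200$:
$$2\lambda\ \ge\ \frac{e^{-\bar\kappa(g)}\lambda}{400}\,\log\frac1\lambda .$$
By Proposition 4.2, $e^{\bar c(g)}\ge\frac12e^{\bar\kappa(g)}\ge\log(1/\lambda)/1600$. Since $\log1600<8$, the claim follows. ∎
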